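# The Limits of Camouflage in Graph Anomaly Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph anomaly detection (GAD) faces two obstacles: (1) anomalies choose their normal neighbors so as to blend in, and (2) their local homophily varies from node to node. We determine how much collusion such anomalies can hide in a sparse attributed random graph. The answer is one explicit number $\lambda$, the spectral radius of a matrix that combines the anomalies' connectivity pattern with their features. If $\lambda>1$, a polynomial-time algorithm finds almost all of the colluding component under **every** camouflage. It uses no labels and does not know the pattern. If $\lambda\le 1$ and there are polynomially more than $\sqrt n$ anomalies, an explicit camouflage makes the graph useless to all polynomials of degree $n^{c}$, even with polynomially many labels. The threshold holds at constant average degree and covers any finite number of hidden homophily patterns.

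## 1 Introduction

Fraudulent accounts must interact with one another, and graph-based detectors look for the traces of that interaction. Fraudsters respond with *camouflage*: they choose their remaining connections so that their neighborhoods look ordinary (Hooi et al., 2016; Dou et al., 2020).

Liu et al. (2026) address this problem with a label-free Rayleigh quotient and with spectral filters gated by node features. Their theory concerns the Anomalous Stochastic Block Model (ASBM). It assumes an oracle for each node's homophily pattern, and its anomalies do not adapt. Sharp thresholds for finding one small community also assume that the community is passive and homogeneous (Montanari, 2015; Hajek et al., 2015; Saad & Nosratinia, 2018). Robust community detection at the Kesten–Stigum threshold allows an adversary, but only one that corrupts a small fraction of the data. This leaves a basic question: *when anomalies control all of their own edges, how much can they collude before an efficient detector finds them?*

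**Present Work.** We answer this question with a sharp threshold (Theorem 2).

On the detector's side, we introduce Gated Rayleigh Screening (GRS). It applies a feature-gated filter of logarithmic order, then flags a few nodes so that every remaining small set has a low Rayleigh quotient. It tolerates an adversary that sees the whole instance and adds polynomially more edges than the anomalies have among themselves.

On the anomalies' side, we give a simple camouflage that attains the same threshold against low-degree polynomials. Each anomaly gives up exactly those normal neighbors that its accomplices resemble. Below the threshold, such a polynomial does no better than a classifier that sees only the node's own feature.

## 2 Preliminary

Auxiliary facts are in Appendix A and related works in Appendix B. Model parameters are fixed as $n\to\infty$, and "whp" means with probability $1-o(1)$. Paths are self-avoiding.

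**Normal Background.** Let $V=[n]$. Features $X^0_i$ are drawn independently from a law $P_0$ with full support on a finite set $\mathcal X$. Given the features, the graph $G_0$ contains each pair $ij$ independently with probability $B_{X^0_iX^0_j}/n$, where $B$ is symmetric with positive entries. Put
$$N_{xx'}=B_{xx'}P_0(x'),\qquad \bar d=\max_{x,x'} B_{xx'}.$$
Thus $N_{xx'}$ is the mean number of neighbors with feature $x'$ of a node with feature $x$. We assume that the spectral radius $d$ of $N$ exceeds $1$. The matrix $B$ can encode feature homophily, heterophily and observed degree parameters. The detector knows $B$ and $P_0$.

**Corruption.** An attributed graph $(G,X)$ is a *corruption supported on* $\Omega\subseteq V$ if $X=X^0$ outside $\Omega$ and every pair on which $G$ and $G_0$ differ has both ends in $\Omega$.

**Feature Words.** A directed path with $j$ edges carries a word $w=(w_0,\dots,w_j)$ of features. We write $|w|=j$ and $N(w)=\prod_{i<j}N_{w_iw_{i+1}}$.

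## 3 Methodology

### 3.1 Node- and Dimension-wise Gated Filtering

A *gate* consists of $q$ channels, a feature $x_a\in\mathcal X$ for each channel $a$, and a nonnegative $q\times q$ matrix $\Theta$ such that
$$\sum_{b:\,x_b=x}\Theta_{ab}\le1\qquad\text{for all }a,x.$$
A node with feature $x$ opens the channels selected by $C(x)=\operatorname{diag}(\mathbf 1\{x_a=x\})$, and each edge mixes channels by $\Theta$. The response along a word is
$$f(w)=C(w_0)\,\Theta\, C(w_1)\cdots\Theta\, C(w_j)\mathbf 1\in\mathbb R^q .$$
Let $\varphi(w)$ be the mean of its entries and $\bar\varphi(w)$ their maximum. The latter is the maximum row sum of the matrix product. Hence $\varphi\le\bar\varphi\le1$, and $\bar\varphi$ is submultiplicative under concatenation of paths.

The *pair matrix* of the gate is indexed by pairs $(a,a')$ with $x_a=x_{a'}$:
$$T_{(a,a'),(b,b')}=N_{x_ax_b}\Theta_{ab}\Theta_{a'b'}.$$
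Write $\lambda(\Theta)$ for its spectral radius. Expanding the products gives
$$\sum_{|w|=j}N(w)f_a(w)f_{a'}(w)=(T^j\mathbf 1)_{(a,a')}.\tag{1}$$

### 3.2 Label-free Rayleigh Quotient Screening

GRS has two parameters, $\varepsilon\in(0,1)$ and an integer $L$. Set
$$\delta=\varepsilon/4,\qquad m_0=\lceil3/\delta\rceil,\qquad r=\Big\lfloor\frac{\log n}{m_0\log(2\bar d+4m_0+2)}\Big\rfloor .$$

**Step 1.** Flag each node whose induced $r$-ball contains a cycle or more than $n^\delta$ nodes. Let $V_1$ be the set of other nodes.

**Step 2.** Go through all gates with at most $L$ channels whose entries are multiples of $1/L$. For $u,v\in V_1$ at distance exactly $r$, let $W_{uv}$ be the average of $\varphi$ over the two directions of their unique shortest path. Set $W_{uv}=0$ for all other $u,v\in V_1$. With $\tau=(\max\{\lambda(\Theta),1\}+1/L)^{r/2}$, find a feasible solution within $1$ of the optimum of
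$$\min_{z,E}\ \sum_v z_v\quad\text{s.t.}\quad W\preceq\tau I+\operatorname{diag}(z)+E,\quad z\ge0,\quad |E_{uv}|\le n^{3\delta-1}.\tag{2}$$
Flag every $v$ with $z_v>1$.

**Step 3.** Output all nodes within distance $r$ of a flagged node.

There are boundedly many gates and (2) is a semidefinite program, so GRS runs in polynomial time.

**Theorem 1.** *Whp, the following holds for every corruption, where $\Omega$ denotes its support. GRS outputs at most $(|\Omega|+1)n^\varepsilon$ nodes. For every gate tried, every nonempty set $U$ of at most $n^{1-\varepsilon}$ unflagged nodes satisfies*
$$\frac{\mathbf 1_U^\top W\mathbf 1_U}{\mathbf 1_U^\top\mathbf 1_U}\le\tau+2.\tag{3}$$

The proof is in Appendix D.

### 3.3 Theoretical Insights

We now define a sparse, adversarial counterpart of the ASBM.

**Definition 1 (Camouflaged ASBM).** A *pattern* consists of finitely many hidden types $a$, with features $x_a$ and frequencies $\pi_a>0$, and a symmetric nonnegative irreducible matrix $J$. Put $M_{ab}=J_{ab}\pi_b$. We require
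$$g_a(x):=\frac{1}{N_{x_ax}}\sum_{b:\,x_b=x}M_{ab}<1\qquad\text{for all }a,x.\tag{4}$$
Let $k=n^\kappa$ with $0<\kappa<1$, and let $\rho=k/n$.

1. Starting from the background, each node independently becomes an anomaly of type $a$ with probability $\rho\pi_a$. It then takes the feature $x_a$. Let $S$ be the set of anomalies and $y_i=\mathbf 1\{i\in S\}$.
2. The *collusion graph* $H$ joins anomalies of types $a,b$ independently with probability $J_{ab}/k$.
3. An adversary sees everything and chooses a *camouflage*. This is any graph $G\supseteq H$ that agrees with $G_0$ on $V\setminus S$.

The detector observes $(G,X)$.

Condition (4) says that an anomaly's accomplices fit, on average, into an ordinary neighborhood. Random features are covered by including the feature in the type.

The *canonical camouflage* has $G[S]=H$. It joins each anomaly of type $a$ to each normal node with feature $x$ independently, with probability $(1-g_a(x))B_{x_ax}/n$.

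The *exposure* $\lambda$ of the pattern is the spectral radius of
$$T_{(a,a'),(b,b')}=\frac{M_{ab}M_{a'b'}}{N_{x_ax_b}}\qquad(x_a=x_{a'},\ x_b=x_{b'}).\tag{5}$$
This is the pair matrix of the *matched gate* $\Theta_{ab}=M_{ab}/N_{x_ax_b}$. The *state* $\sigma_i$ of a node is its type if it is anomalous and its feature otherwise.

**Theorem 2 (The camouflage threshold).**

**(a)** *Let $\lambda>1$ and $0<\varepsilon<\min\{\kappa,1-\kappa\}$, and let $L$ be a sufficiently large constant. Whp, $H$ has a giant component of $\Theta(k)$ nodes, and the following holds for every camouflage. If $b$ edges of $G$ touch $S$, then GRS outputs $O((k+b)n^\varepsilon)$ nodes, including all but $o(k)$ nodes of the giant component. If $b=O(k)$, one further minimum cut reduces the list to $O(k)$ nodes, a constant fraction of which are anomalies, while retaining a constant fraction of $S$.*

**(b)** *Let $\lambda\le1$, $\kappa>1/2$ and $\varepsilon>0$, and use the canonical camouflage. Condition on arbitrary states of $s\le n^{2\kappa-1-\varepsilon}$ labeled nodes other than node $1$. There is a constant $c>0$ with the following property for large $n$. Let $F$ be any polynomial of degree at most $n^c$ in the adjacency entries, with coefficients that are arbitrary functions of all the features and labels. Then*
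$$\Big|\mathbb E\big[\big(y_1-\mathbb P(y_1=1\mid X_1)\big)F\big]\Big|\le\rho\,n^{-c}\,\|F\|_2 .\tag{6}$$

The proofs are in Appendices E and F. To compare the two parts, let $P_1$ be the feature law of an anomaly and put
$$\Lambda=\sum_x P_1(x)^2/P_0(x).$$
By (6) and Cauchy–Schwarz, below the threshold
$$\mathbb E[F\mid y_1=1]\le(\sqrt\Lambda+o(1))\|F\|_2 .$$
The likelihood ratio of the node's own feature already attains this bound. Above the threshold, under the same camouflage, membership in the GRS list makes the ratio $\mathbb E[F\mid y_1=1]/\|F\|_2$ a positive power of $n$.

The global computation in Step 2 cannot be replaced by a shallow local one.

**Proposition 1.** *For every pattern and every $\kappa\in(0,1)$ there is $c>0$ with the following property. Under the canonical camouflage, consider the attributed ball of radius $\lfloor c\log n\rfloor$, up to rooted isomorphism. Its laws around an anomaly of type $a$ and around a normal node with feature $x_a$ are within $O(n^{-c})$ in total variation.*

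The proof is in Appendix G. Even when $\lambda$ is large, a fixed-depth GNN or a two-hop Rayleigh quotient therefore has essentially the same output law at these two nodes.

## 4 Model Analyses

**Homophily Disparity.** Suppose that $B\equiv d$, and that anomalies have hidden roles with mean connectivity matrix $M^0$ and independent features from $P_1$. Then (5) factorizes, and
$$\lambda=\Lambda\,\lambda_{\max}(M^0)^2/d .$$
Under the canonical camouflage, role $a$ has local homophily $h_a=\sum_bM^0_{ab}/d$. Let $\bar h$ and $\operatorname{Var}h$ be its mean and variance. Since $M^0$ is self-adjoint with respect to the role frequencies, applying it to the constant vector gives
$$\lambda\ \ge\ d\,\Lambda\,(\bar h^2+\operatorname{Var}h).$$
Equality holds for a single role. At a given mean homophily, node-level disparity thus makes anomalies *easier* to find.

**Value of Camouflage.** For a single role, the threshold is $dh^2\Lambda=1$. Without camouflage and at growing degree, belief propagation has threshold $dh^2\Lambda=1/e$ (Saad & Nosratinia, 2018). Comparing the two formulas, optimal camouflage increases the concealable collusion by a factor of $\sqrt e$.

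**Arbitrary Collusion Graphs.** Theorem 1 assumes nothing about the anomalies, so it also gives a worst-case bound.

**Corollary 1.** *If $L\ge|\mathcal X|$, every set of at most $n^{1-\varepsilon}$ nodes outside the GRS list spans average degree at most $1+\sqrt{d+1/L}+o(1)$.*

The proof is in Appendix G. For $B\equiv d$ and $P_1=P_0$, Theorem 2(b) hides average degree $\sqrt d$. The worst-case answer is thus determined up to an additive $1$.

## 5 Conclusion

The exposure $\lambda$ separates collusion that is found under every camouflage from collusion that a simple camouflage hides from low-degree detectors. Feature gates and a Rayleigh quotient reach this boundary without labels or pattern oracles, provided the filter has logarithmic order and the screening is global.

## A Detailed Preliminaries

Constants $C$ may change from line to line and never depend on $n$.

**Chains.** The *excess* of a connected graph is $\xi=\#\text{edges}-\#\text{vertices}+1$.

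**Lemma 1.** *Suppose a connected graph has at most $D$ edges, excess $\xi$, and $t\ge1$ marked vertices that include all vertices of degree one. Cutting it at the marked vertices and at the vertices of degree at least three produces at most $2t+3\xi$ chains, each a path or a cycle. Up to isomorphism, there are at most $(2D+2)^{O(t+\xi)}$ such marked graphs.*

*Proof.* The claim is trivial without edges. Otherwise $\sum_v(\deg v-2)=2\xi-2$, so at most $t+2\xi$ vertices have degree at least three. The number of chains is the number of cutting vertices plus $\xi-1$. The marks, together with the endpoints and lengths of the chains, determine the graph. ∎

**The Giant Component.** We use Theorems 3.1, 3.6 and 3.9 of Bollobás et al. (2007), applied conditionally on the types. If $M$ is irreducible with spectral radius above $1$, there is $\zeta>0$ such that whp:

- **(G1)** The largest component of $H$ has $(\zeta+o(1))k$ nodes. For any $r\to\infty$, the other components with more than $r$ nodes contain $o(k)$ nodes in total.
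- **(G2)** For each $\eta>0$ there is $\eta'>0$ such that deleting any $\eta'k$ vertices and $\eta'k$ edges leaves a component with at least $(\zeta-\eta)k$ nodes.

**Reversibility.** Let $\mu(a,a')=\pi_a\pi_{a'}/P_0(x_a)$. The matrix (5) can be written as
$$T_{(a,a'),(b,b')}=\frac{J_{ab}J_{a'b'}}{B_{x_ax_b}}\,\mu(b,b').\tag{7}$$
It is therefore self-adjoint in $L^2(\mu)$, and the entries of $T^j$ are at most $C\lambda^j$.

## B Related Works

**Camouflage.** Hooi et al. (2016) bound hidden fraud in terms of the densest subgraph of the whole graph. With unweighted density, this gives order $d$ in our background, against order $\sqrt d$ here. Corollary 1 is an algorithmic, corruption-tolerant analog of Kahale's (1995) bound for small sets in Ramanujan graphs. Kunisky & Yu (2024) study the hardness of improving such certificates.

**Planted Communities.** Montanari (2015) and Hajek et al. (2015) obtain the $1/e$ threshold for a homogeneous community, and Saad & Nosratinia (2018) add features. Caltagirone et al. (2016) study unbalanced communities with matched degrees. Huleihel (2026) treats general planted subgraphs. Our canonical camouflage is a form of quiet planting (Krzakala & Zdeborová, 2009), and $\lambda$ is its Kesten–Stigum constant. Related tensor-square operators appear in Liu et al. (2021). What is new is that this constant governs *all* camouflages.

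**Robust Recovery.** Ding et al. (2023), Mohanty et al. (2024) and Hopkins et al. (2026) treat communities of linear size with a small fraction of corruptions. Here the adversary rewrites the entire boundary of the target set.

**Techniques.** Lemma 3 adapts the trace argument of Massoulié (2014). Distance matrices were used for robustness by Stephan & Massoulié (2019) and Abbe et al. (2020). Program (2) adds a diagonal slack to the dual of the sparse PCA relaxation of d'Aspremont et al. (2007). Our lower bound uses the dual-certificate method of Sohn & Wein (2025), developed further by Chin et al. (2025) and Fu & Sohn (2026). Our certificate adds the cancellation caused by camouflage, feature-dependent coefficients and labels.

## C Limitations

Theorem 2(b) is unconditional for low-degree polynomials. For general polynomial-time algorithms it is only evidence of hardness. We claim no lower bound for $\kappa\le1/2$; below $\kappa=1/2$, related models admit algorithms that beat the Kesten–Stigum threshold (Chin et al., 2025). Theorem 1 applies to patterns violating (4), but we do not determine their threshold. Features are discrete and the background is locally tree-like. GRS is an asymptotic construction and has not been tested on benchmarks.

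## D Proof of Theorem 1

In this section, $A$ is the adjacency matrix of $G_0$, $p_e$ is the probability of edge $e$ given $X^0$, and $\bar p=\bar d/n$. The choice of $r$ ensures
$$(2\bar d+4m_0+2)^{m_0r}\le n,\qquad(\bar d+3)^{2r}\le n^{2\delta/3}.\tag{8}$$
Define
$$Q_v=\sum_\gamma\prod_{e\in\gamma}(A_e+\bar p),$$
where $\gamma$ ranges over paths from $v$ in the complete graph with between $0$ and $r$ edges. In particular, $Q_v$ bounds the size of the $r$-ball of $v$ in $G_0$.

**Lemma 2.** *Whp, $\max_vQ_v\le n^\delta$, and at most $n^\delta$ nodes have a cycle in their $r$-ball in $G_0$.*

*Proof.* Expand $\mathbb EQ_v^{m_0}$ and build the $m_0$ paths one step at a time. The first use of an edge contributes at most $2\bar p$, and each later use contributes at most $2$. The total weight of one step is at most

- $2\bar d$ for moving to a new vertex,
- $4m_0$ for reusing an edge,
- $1$ for taking a new edge to an old vertex, and
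- $1$ for stopping.

By (8), $\mathbb EQ_v^{m_0}\le n$. Hence $\mathbb P(Q_v>n^\delta)\le n^{-2}$, and a union bound gives the first claim.

If the $r$-ball of $v$ contains a cycle, then $v$ starts a path of length at most $2r$ whose last vertex has an additional edge back to the path. The expected number of these configurations is at most $(2r+1)^2(1+\bar d)^{2r+1}=o(n^\delta)$. ∎

Fix a gate and define
$$\Delta_{uv}=\sum_{\gamma:\,u\to v}\varphi(X^0_\gamma)\prod_{e\in\gamma}(A_e-p_e),$$
where the sum is over paths of length $r$ in the complete graph.

**Lemma 3.** *Whp, $\|\Delta\|\le\tau$.*

*Proof.* Put $\lambda_1=\max\{\lambda(\Theta),1\}+1/(2L)$. By (1),
$$\sum_{|w|=j}N(w)\bar\varphi(w)^2\le C\lambda_1^j.\tag{9}$$
Fix $m$ and expand $\operatorname{tr}(\Delta\Delta^\top)^m$ over cyclic sequences of $2m$ paths. Given the features, a term has mean zero unless every edge appears at least twice. In that case each distinct edge contributes at most $p_e$ in absolute value.

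The union of the paths is connected. It has $j\le mr$ edges and some excess $\xi$. Mark the endpoints of the paths. By Lemma 1, the union splits into at most $4m+3\xi$ chains. Every path is a concatenation of whole chains, and every chain is traversed at least twice.

Bound each $\varphi$ by the product of $\bar\varphi$ over its chains. Since $\bar\varphi\le1$, we may keep just two traversals of each chain. Given the features at the chain endpoints, the chain interiors are independent. The weight $\prod_iP_0(w_i)\prod_iB_{w_iw_{i+1}}$ is invariant under reversal. So, by Cauchy–Schwarz and (9), a chain of length $l$ contributes at most $C(\lambda_1/n)^l$, whatever the directions of its two traversals.

There are $(\log n)^{O_m(1+\xi)}$ ways to choose the shape of the union and the sequence of chains in each path. Each shape has at most $n^{j+1-\xi}$ embeddings. Therefore
$$\mathbb E\operatorname{tr}(\Delta\Delta^\top)^m\le n\lambda_1^{mr}\sum_{\xi\ge0}(\log n)^{O_m(1+\xi)}n^{-\xi}=n^{1+o(1)}\lambda_1^{mr}.$$
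Thus $\|\Delta\|\le n^{1/m}\lambda_1^{r/2}$ whp. Since $r$ is of order $\log n$, this is at most $\tau$ for a large constant $m$. ∎

**Completing the proof.** Define $W^0$ as $\Delta$, but with $A_e$ in place of $A_e-p_e$. Telescoping along a path gives
$$\Big|\prod_e A_e-\prod_e(A_e-p_e)\Big|\le\bar p\sum_{e}\prod_{e'\ne e}(A_{e'}+\bar p).$$
Hence $|W^0_{uv}-\Delta_{uv}|\le\bar pQ_uQ_v\le n^{3\delta-1}$. Symmetrize $W^0$ and $\Delta$ and restrict them to $V_1$. This preserves the entrywise bound and the norm bound.

Fix a corruption. Let $\Omega'$ be the set of nodes within $G_0$-distance $r$ of $\Omega$, so that $|\Omega'|\le|\Omega|n^\delta$. A node outside $\Omega'$ has the same attributed $r$-ball in $G$ and in $G_0$. Step 1 therefore flags at most $(|\Omega|+1)n^\delta$ nodes.

For the same reason, $W-W^0$ is supported on $\Omega'\times\Omega'$. Its absolute row sums are at most $2n^\delta$. Consequently
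$$z=2n^\delta\mathbf 1_{\Omega'},\qquad E=W^0-\Delta$$
is feasible for (2), and each gate flags at most $2|\Omega|n^{2\delta}+1$ nodes.

Every output node is within $G_0$-distance $r$ of a flagged node or of $\Omega$. The output thus has size $O((|\Omega|+1)n^{3\delta})$, which proves the first claim.

For (3), evaluate the constraint in (2) at $\mathbf 1_U$, using $z\le1$ on $U$ and $|U|n^{3\delta-1}\le1$. ∎

## E Proof of Theorem 2(a)

A camouflage is a corruption supported on $S$ together with its neighbors in $G$ and in $G_0$. Whp this support has $O(k+b)$ nodes, so Theorem 1 gives the list size.

**Gated paths in $H$.** Use the matched gate. For $u\in S$, let $Z_u$ be the sum of $\varphi$ over all paths of length $r$ in $H$ that start at $u$. Put $Y=\sum_uZ_u$.

From a node of type $a$, the expected number of $H$-paths with word $w$, for $|w|\le r$, is $(1-o(1))N(w)f_a(w)$. By (1) and the bound $\mathbf 1^\top T^r\mathbf 1\ge\lambda^r$,
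$$\mathbb EY\ge k\lambda^r/C .$$
Since $\varphi\le1$, the spectral radius of $M$ is at least $\lambda>1$. Hence (G1) and (G2) apply.

We next count pairs of intersecting paths. By (4), the row sums of $M$ are at most $\bar d$, so the expected number of first paths is at most $k\bar d^{\,r}$. Choose a shared vertex and its position in the second path, in at most $(r+1)^2$ ways. Then grow the second path from that vertex. Each step does one of the following:

- It follows an edge of the first path, with at most $2$ choices.
- It reaches a new vertex, with total weight at most $\bar d$.
- It jumps to the first path along a new edge, with total weight $O(r/k)$.

Vertex-disjoint paths contribute independently to $Y$. By (8),
$$\operatorname{Var}Y\le k(r+1)^2(\bar d+3)^{2r}=o(k^2).$$
So $Y\ge k\lambda^r/C$ whp.

Now consider $\sum_uZ_u^2$. By the same count, pairs containing a jump contribute $o(k)$ in expectation. Every other pair shares an initial segment of some length $j$ and is disjoint afterwards. By (1) and (7), $\sum_{|w|=j}N(w)\bar\varphi(w)^2\le C\lambda^j$. Using submultiplicativity and $f_a\le\bar\varphi\le1$, the shared segment contributes at most $C\lambda^j$ and each branch at most $C\lambda^{r-j}$. Since $\lambda>1$,
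$$\mathbb E\sum_uZ_u^2\le Ck\sum_{j=0}^r\lambda^{2r-j}+o(k)\le Ck\lambda^{2r}.\tag{10}$$

Finally,
$$\frac{\sum_a\pi_af_a(w)}{P_0(w_0)}=\frac{\sum_{(a_i):\,x_{a_i}=w_i}\prod_i\pi_{a_i}\prod_iJ_{a_ia_{i+1}}}{\prod_iP_0(w_i)\prod_iB_{w_iw_{i+1}}}$$
is invariant under reversal of $w$. Reversing a path thus changes $\varphi$ by at most a constant factor.

**A constant fraction is flagged.** Fix $\theta>0$. By (10), Markov's inequality and Cauchy–Schwarz, the following holds with probability at least $1-\theta-o(1)$. For every $A\subseteq S$, the paths with an endpoint in $A$ have total weight at most $C\sqrt{|A|k/\theta}\,\lambda^r$. Choose $\eta>0$ so that this is at most $Y/2$ whenever $|A|\le2\eta k$.

Suppose that fewer than $\eta k$ nodes of the giant component are flagged, and let $U$ be its unflagged part. Let $A$ consist of its flagged part and all other components with more than $r$ nodes. By (G1), $|A|\le2\eta k$. Hence the paths with both endpoints in $U$ have weight at least $Y/2$.

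These paths survive in $G$. They are shortest paths there, because their endpoints passed Step 1.

GRS tries the gate $\Theta'=\lfloor L\Theta\rfloor/L$. It satisfies $(1-C/L)\Theta\le\Theta'\le\Theta$ entrywise, so $\lambda(\Theta')\le\lambda$. Since $|U|\le2k\le n^{1-\varepsilon}$, inequality (3) gives
$$C^{-1}\big((1-C/L)\lambda\big)^r\le(\lambda+1/L)^{r/2}+2 .$$
For a large constant $L$, independent of $\theta$, this fails as $n\to\infty$. So at least $\eta k$ nodes of the giant component are flagged.

**Almost all nodes are output.** Consider the spheres of radii $1,\dots,r$ in $H$ around these flagged nodes. One of them has at most $|S|/r=o(k)$ nodes. By (G2), deleting it leaves a component of $(\zeta-o(1))k$ nodes, which lies in the giant component.

This component cannot lie beyond the sphere, because at most $(\zeta-\eta+o(1))k$ nodes of the giant component do. It therefore lies within distance $r$ of the flagged nodes, and Step 3 outputs it. None of the events used depends on the camouflage, and $\theta$ was arbitrary.

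**Shortening the list.** Suppose $b=O(k)$, and let $R$ be the output. Write $e_G(U)$ for the number of edges inside $U$, and put
$$\psi_G(U)=e_G(U)-(1+1/L)|U|.$$
This function is supermodular. Its largest maximizer $U_G\subseteq R$ is found by a minimum cut.

The probability that some set $U$ with $|U|=O(kn^\varepsilon)$ spans more than $(1+\frac1{2L})|U|$ edges of $G_0$ is at most $\sum_{j\le Ckn^\varepsilon}\big(C(j/n)^{1/(2L)}\big)^j=o(1)$. Since $\psi_G(U_G)\ge0$, we obtain $|U_G|\le2Lb=O(k)$.

The large component of $H[R\cap S]$ found above has excess at least $k/C$. Otherwise, deleting its excess edges and a centroid of the remaining tree would contradict (G2). For large $L$, a maximizer $U_H\subseteq R\cap S$ of $\psi_H$ therefore spans at least $k/C$ edges. Whp $\sum_u\deg_H(u)^2=O(k)$, so Cauchy–Schwarz gives $|U_H|\ge k/C$.

Finally, $H\subseteq G$ implies
$$\psi_G(U_G\cup U_H)-\psi_G(U_G)\ge\psi_H(U_H)-\psi_H(U_G\cap U_H)\ge0 .$$
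Hence $U_H\subseteq U_G$. ∎

## F Proof of Theorem 2(b)

Let $D=n^c$, and let $\mathcal L$ be the labeled set. We take $c$ small enough that $D\rho\to0$. We construct a random variable $\Upsilon$, close to $\mathbb P(y_1=1\mid X_1)$, such that $\mathbb E[y_1F]=\mathbb E[\Upsilon F]$ for every admissible $F$.

**Splitting the edge probabilities.** Now $A$ is the adjacency matrix of $G$. Put $p_{ij}=B_{X_iX_j}/n$. Given the states $\sigma$, the edges are independent with probabilities $\tilde p_{ij}=p_{ij}(1+K_{ij})$, where
$$K_{ij}=\Psi_{ij}+O_{i\to j}+O_{j\to i},\qquad O_{i\to j}=-y_i\,g_{\sigma_i}(X_j),$$
$$\Psi_{ij}=y_iy_j\Big(\frac{J_{\sigma_i\sigma_j}}{\rho B_{X_iX_j}}-1+g_{\sigma_i}(X_j)+g_{\sigma_j}(X_i)\Big).$$
For a pair touching $\mathcal L$, choose a labeled endpoint $j$ and absorb $\Psi_{ij}$ into $O_{i\to j}$.

Given $X$ and the labels, $O_{i\to j}$ depends only on $\sigma_i$, and it vanishes if $i$ is normal. It is bounded by $1$ in absolute value if $j\notin\mathcal L$, and by $C/\rho$ otherwise.

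Write $F=\sum_\beta\hat F_\beta(X)\prod_{e\in\beta}(A_e/p_e-1)$, with $\beta$ ranging over sets of at most $D$ edges. Then
$$\mathbb E[F\mid\sigma]=\Phi(K(\sigma)),\qquad\Phi(K)=\sum_\beta\hat F_\beta K^\beta .$$

**The certificate.** A *diagram* $(\alpha,\gamma)$ consists of

- a connected graph $\alpha$ on a vertex set $I\subseteq V\setminus\mathcal L$ containing $1$, and
- a set $\gamma$ of further edges, each oriented with its tail in $I$.

Let $\sigma^I$ be obtained from $\sigma$ by making the nodes of $I$ normal while keeping their features.

Expand each monomial $K^\beta$ by choosing one of the three terms for every edge. Let $\alpha$ be the component of node $1$ among the $\Psi$-edges, and let $\gamma$ collect the $O$-edges with tail in that component. For each remaining edge $e$, the choices still allowed sum to $K_e(\sigma^I)$. Hence
$$\Phi(K(\sigma))=\sum_{(\alpha,\gamma)}\Psi^\alpha O^\gamma\,(\partial_{\alpha\cup\gamma}\Phi)(K(\sigma^I)).\tag{11}$$
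Only diagrams with at most $D$ edges contribute.

Define
$$w_{\alpha\gamma}=\mathbb E[y_1\Psi^\alpha O^\gamma\mid X],\qquad \nu_i=\frac{1-y_i}{\mathbb P(y_i=0\mid X_i)},\qquad \chi_e=\frac{p_e(A_e-\tilde p_e)}{\tilde p_e(1-\tilde p_e)}.$$
We set $\chi_e=0$ if both ends of $e$ are anomalous. Write $\nu_I$ and $\chi_\beta$ for the corresponding products.

Given $X$, the states are independent, and $y_1\Psi^\alpha O^\gamma$ depends only on the states in $I$. Multiplying by $\nu_I$ conditions those nodes to be normal. When $\nu_I\ne0$, every edge of $\beta=\alpha\cup\gamma$ has a normal endpoint. Then $p_e/C\le\tilde p_e\le p_e$ by (4), and $\mathbb E[F\chi_\beta\mid\sigma]=\partial_\beta\Phi(K(\sigma))$.

Multiplying (11) by $y_1$ and taking expectations therefore gives $\mathbb E[y_1F]=\mathbb E[\Upsilon F]$, where
$$\Upsilon=\sum_{|\beta|\le D}\chi_\beta\,\omega_\beta,\qquad\omega_\beta=\sum_{(\alpha,\gamma):\,\alpha\cup\gamma=\beta}w_{\alpha\gamma}\nu_I .$$
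The summands of $\Upsilon$ are orthogonal given $\sigma$. The empty term is $\mathbb P(y_1=1\mid X_1)\nu_1$. Its squared $L^2$ distance from $\mathbb P(y_1=1\mid X_1)$ is $O(\rho^3)$. It remains to bound the other terms.

**Camouflage cancels the leaves.** Fix a nonempty $\beta$ that supports a diagram. A *leaf* is a vertex of degree one outside $\mathcal L\cup\{1\}$. Let $\beta$ have $\ell$ leaves, $v$ unlabeled vertices and $z$ edges touching $\mathcal L$. Put $\xi=|\beta|-v+1$. Then $\ell+\xi\ge1$.

Let $j$ be a leaf with neighbor $i$. In every diagram we have $i\in I$, and there are exactly two options. Either $ij\in\alpha$, or $i\to j$ belongs to $\gamma$ and $j\notin I$. These choices are free across leaves.

Sum over the two options while the type $a$ of $i$ is held fixed inside the expectation defining $w_{\alpha\gamma}$. The leaf contributes the factor
$$\nu_j\,\mathbb E[\Psi_{ij}\mid\sigma_i=a,X_j]-g_a(X_j).\tag{12}$$
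By (4),
$$\mathbb E[\Psi_{ij}\mid\sigma_i=a,X_j=x]=\sum_{b:\,x_b=x}\frac{\rho\pi_b}{P_0(x)+O(\rho)}\Big(\frac{J_{ab}}{\rho B_{x_ax}}+O(1)\Big)=g_a(x)+O(\rho).$$
Also $\nu_j=(1-y_j)(1+O(\rho))$. Thus (12) is at most $C(\rho+y_j)$ in absolute value. This bound has second moment at most $C\rho$ given $X$.

**Reduced diagrams.** Removing the leaves gives a diagram $(\alpha,\gamma)$ whose set $I$ contains all their neighbors. Let $\xi_\alpha$ be the excess of $\alpha$. Each remaining unlabeled vertex outside $I$ is the head of at least two edges of $\gamma$. There are thus at most $(|\gamma|-z)/2$ such vertices, and
$$\xi\ge\xi_\alpha+z+(|\gamma|-z)/2 .$$
In particular, $\xi_\alpha+z\le\xi$ and $|\gamma|\le2\xi$. So $\beta$ supports at most $(2D+1)^{2\xi}$ reduced diagrams.

Fix one of them, and put $\bar w=\mathbb E[y_1|\Psi^\alpha O^\gamma|\mid X]$. Let $J^+_{ab}=J_{ab}+\bar d\rho$. Then
$$|\Psi_{ij}|\le\frac{J^+_{\sigma_i\sigma_j}}{\rho B_{X_iX_j}},\qquad \mathbb P(\sigma_i=a\mid X_i=x_a)\le\frac{\rho\pi_a}{(1-\rho)P_0(x_a)} .$$
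Expanding the square, and using $(1-\rho)^{-2|I|}\le C$, we obtain
$$\mathbb E\Big[\bar w^2\prod_{ij\in\alpha}B_{X_iX_j}\Big]\le C^{1+z}\rho^{2-2\xi_\alpha-2z}\sum_{(a_i,a_i')_{i\in I}}\ \prod_{i\in I}\mu(a_i,a_i')\prod_{ij\in\alpha}\frac{J^+_{a_ia_j}J^+_{a_i'a_j'}}{B_{x_{a_i}x_{a_j}}}.\tag{13}$$
The sum is over pairs with $x_{a_i}=x_{a_i'}$.

Let $T^+$ be the matrix (7) with $J^+$ in place of $J$. It is self-adjoint in $L^2(\mu)$, with norm at most $\lambda+C\rho\le1+C\rho$. Its first $D$ powers therefore have uniformly bounded entries. This is the only use of $\lambda\le1$.

A vertex of degree one in $\alpha$ is node $1$, a neighbor of a leaf, or an endpoint of an edge of $\gamma$. By Lemma 1, $\alpha$ splits into $O(\ell+\xi)$ chains. Summing over the interior of a chain gives an entry of a power of $T^+$, divided by a value of $\mu$. The sum in (13) is thus at most $C^{\ell+\xi}$.

On the event $\nu_I\ne0$, an edge of $\alpha$ has $\mathbb E[\chi_e^2\mid\sigma]=p_e/(1-p_e)$. Each of the at most $\ell+2\xi$ other edges of $\beta$ has $\mathbb E[\chi_e^2\mid\sigma]\le C/n$. Moreover $\nu_I\le C$. Combining these bounds with (12) and (13), and applying Cauchy–Schwarz over the reduced diagrams, gives
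$$\mathbb E[\chi_\beta^2\omega_\beta^2]\le\rho^2\,n^{-|\beta|}\,(C\rho)^\ell\,(CD^4/\rho^2)^\xi.\tag{14}$$

**Summing over graphs.** Deleting the labeled vertices from $\beta$ leaves a connected graph of excess $\xi-z$. Mark node $1$, the leaves, and the vertices adjacent to $\mathcal L$. By Lemma 1, there are at most $(CD)^{C(\ell+\xi)}$ shapes with given $\ell$ and $\xi$. Each has at most $(s+1)^\xi n^{v-1}=(s+1)^\xi n^{|\beta|-\xi}$ embeddings that fix node $1$. By (14),
$$\sum_{\beta\ne\emptyset}\mathbb E[\chi_\beta^2\omega_\beta^2]\le\rho^2\sum_{\ell+\xi\ge1}(CD^C\rho)^\ell\Big(\frac{CD^C(s+1)}{n\rho^2}\Big)^\xi .$$
We have $\rho=n^{\kappa-1}$ and $(s+1)/(n\rho^2)\le n^{-\varepsilon}+n^{1-2\kappa}$. Both are polynomially small. For small enough $c$, it follows that
$$\|\Upsilon-\mathbb P(y_1=1\mid X_1)\|_2\le\rho n^{-c}.$$
Cauchy–Schwarz now gives (6). ∎

## G Proofs of Proposition 1 and Corollary 1

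**Proof of Proposition 1.** Consider the following multitype tree.

- A normal node with feature $x$ has $\operatorname{Poi}(N_{xx'})$ normal children with feature $x'$.
- An anomaly of type $a$ has $\operatorname{Poi}((1-g_a(x'))N_{x_ax'})$ normal children with feature $x'$, and $\operatorname{Poi}(M_{ab})$ children of type $b$.

All these counts are independent. By (4), every node with feature $x$ has $\operatorname{Poi}(N_{xx'})$ children with feature $x'$ in total. By induction on the depth, the law of the attributed tree depends on the root only through its feature.

It remains to couple the graph to this tree. With probability $1-O(k^{-1/3})$, the number of nodes in each state is within relative error $k^{-1/3}$ of its mean. Condition on the states and explore the graph breadth first.

While at most $m$ nodes have been discovered, the numbers of new neighbors in each state are independent binomials with success probabilities $O(1/k)$. Their means differ from the tree means by $O(\rho+k^{-1/3}+m/k)$. An additional edge to a discovered node has probability $O(m/k)$. The tree of depth $t$ has expected size at most $(1+\bar d)^t$. By Poisson approximation, the coupling to depth $t$ fails with probability
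$$O\big(m(\rho+k^{-1/3})+m^2/k+(1+\bar d)^t/m\big).$$
Take $m$ to be a small power of $n$, and then $t=\lfloor c\log n\rfloor$ with $c$ small. ∎

**Proof of Corollary 1.** Use the gate with one channel per feature and $\Theta\equiv1$. It has $\varphi\equiv1/|\mathcal X|$ and $\lambda(\Theta)=d$.

Suppose the set spans average degree $\bar a\ge2$. Repeatedly deleting vertices of degree at most one leaves a nonempty set $U$ with minimum degree at least two and average degree at least $\bar a$. Such a graph has at least $|U|\bar a(\bar a-1)^{r-1}$ non-backtracking walks of length $r$ (Alon et al., 2002).

The nodes of $U$ passed Step 1, so each of these walks is the unique shortest path between its endpoints. By (3),
$$(\bar a-1)^r\le|\mathcal X|\big((d+1/L)^{r/2}+2\big).$$
Taking $r$-th roots completes the proof. ∎
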